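# CLASSES AND IMAGES PER CLASS: AN $n\log C$ LAW FOR LINEAR CROSS-ENTROPY TRAINING ON GAUSSIAN TASKS

Claude

*Autonomous unpublished manuscript*

## Abstract

With $C$ classes and $n$ images per class (IPC), squared-loss theory allows a model to learn as many as $nC$ directions of the data. We show that cross-entropy stalls at order $n\log C$. Our setting is a Gaussian planted task with a general spectrum, in the limit $C\to\infty$, with training time or inverse weight decay subpolynomial in $C$, and under two non-degeneracy conditions. There we determine the trained linear classifier to leading order, and show that a two-layer linear network discards the directions below an explicit cutoff. For two equally large subspaces with flat spectra and dimension proportional to $\log C$, we prove that the predictive advantage a low-variance feature needs falls strictly with IPC and with covariance jitter. This holds for the linear classifier at every signal strength, and settles the many-class case of a question left open for cross-entropy. We also give a task on which the accuracy of cross-entropy tends to 0 while that of least squares tends to 1.

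## 1 Introduction

Classifiers trained on a few images per class lean on high-variance directions of the input. Anonymous (2027), which we call the CCJ paper, measures this with a threshold $t_\star$: how much more predictive a low-variance feature must be before it overrides a high-variance one. That paper observes that $t_\star$ falls with IPC, and lowers it further with Coreset Covariance Jitter (CCJ). It derives the dependence on IPC for squared loss and leaves cross-entropy open.

The squared-loss account also leaves the role of IPC unexplained. In it, the amount of data enters only through the total $nC$. A thousand classes with ten images each should then be as good as ten classes with a thousand each. Yet jitter still gives large gains on ImageNet-1K at ten images per class.

Cross-entropy has a reason to count data differently. The loss starts at $\log C$. Even along a direction with no class signal, a training image has correlation $n^{-1/2}$ with the sample mean of its class. Fitting that direction removes about $1/(2n)$ of the loss. About $2n\log C$ directions therefore use up the whole loss, and little gradient is left for the others. We turn this count into an asymptotically exact solution.

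**Contributions.** All results concern the Gaussian task of Section 3.1.

1. We solve linear softmax training as $C\to\infty$ under Assumption 1, for both gradient flow and weight decay. We also find the recovered fractions of a two-layer linear network (Theorem 1). In all three cases the recovered fractions sum to $O(n\log C)$ (Corollary 1).
2. For the linear classifier and flat subspaces of dimension proportional to $\log C$, we prove that the limiting threshold decreases strictly with IPC and with jitter (Theorem 2). No weak-signal expansion is used.
3. For globally optimal ReLU networks, at finite $C$ and any weight decay, we bound the effect of features whose variance lies far below that of the top $O(n\log(nC))$ directions (Theorem 3).
4. When the spectrum is bounded on the scale set by training, we locate a sharp threshold for the test accuracy of the linear classifier. Its success side discards a vanishing fraction of classes (Theorem 4). This separates plain cross-entropy from least squares and from jittered cross-entropy (Corollary 2).

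## 2 Related work

Hermann et al. (2024) distinguish the availability of a feature from its predictivity. The CCJ paper quantifies the distinction using the effective-ridge description of kernel regression (Canatar et al., 2021; Simon et al., 2023), in which the ridgeless recovered fractions sum to the sample size. Precise multiclass theories mostly keep $C$ fixed (Thrampoulidis et al., 2020; Loureiro et al., 2021; Chen et al., 2026). Of these, Loureiro et al. cover cross-entropy with general covariances, through matrix fixed-point equations. Wu & Sahai (2023) let $C$ grow for minimum-norm interpolation, which agrees with the maximum-margin classifier under heavy overparameterisation (Wang et al., 2021). Our regime includes $nC$ far above the dimension, where the two losses give different classifiers.

The closest result with a logarithmic count is due to Barnfield et al. (2026). They prove that a $d\times d$ memory stores $N$ isotropic Gaussian associations precisely above the threshold $d^2\sim2N\log N$, using an explicit construction and a dual certificate. We also pair a construction with a certificate, but use them to identify the trained classifier on anisotropic data. In contrastive learning, a logarithmic ceiling on the information extracted by a softmax is well known (Poole et al., 2019), and a few easy bits have been observed to suppress other features (Chen et al., 2021).

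Our tools come from information theory. The certificate is a soft-covering argument (Wyner, 1975; Cuff, 2013), built on the Gaussian couplings of information-constrained transport (Bai et al., 2020). The accuracy threshold is a mismatched-decoding rate in the sense of Merhav et al. (1994). Theorem 3 uses a standard margin comparison for homogeneous networks (Wei et al., 2019).

## 3 Theory

We first define the task and a deterministic profile. We then show that training follows the profile and derive the model's preferences from it. Proofs are in Appendix B.

### 3.1 Planted Task

Coordinate $j\le D$ has an *availability* $\zeta_j>0$, a squared *predictivity* $\beta_j\ge0$ and a jitter strength $s_j\ge0$. The training inputs are
$$x_{ci}=\mu_c+\xi_{ci},\qquad \mu_c\sim\mathcal N(0,\operatorname{diag}(\zeta_j\beta_j)),\qquad \xi_{ci}\sim\mathcal N(0,\operatorname{diag}(\zeta_j)),$$
for $c\le C$ and $i\le n$, with all draws independent. Write $\bar x_c$ for the sample mean of class $c$.

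This is the task of the CCJ paper, with Gaussian class signals in place of random unit vectors. For a model acting on pixels, $\zeta_j$ is a background variance. For a linearised network under that paper's diagonal-kernel assumption, it is a kernel eigenvalue.

A classifier $W$ has rows $w_c\in\mathbb R^D$. Its loss is
$$\mathcal L(W)=\frac1{nC}\sum_{c,i}\mathbb E_{\xi'}\Big[\log\sum_k e^{w_k\cdot(x_{ci}+\xi')}-w_c\cdot(x_{ci}+\xi')\Big],\qquad \xi'\sim\mathcal N(0,\operatorname{diag}(s_j^2\zeta_j)).$$
We use the inner product $\langle W,W'\rangle=\frac1C\sum_cw_c\cdot w'_c$ and its norm $\|\cdot\|$. We study three learners $\hat W$, each with a parameter $\tau>0$.

- **Gradient flow (GF).** Run $\dot W=-\nabla\mathcal L(W)$ in this inner product, from $0$, for time $\tau$.
- **Weight decay (WD).** Minimise $\mathcal L+\operatorname{pen}/\tau$ with $\operatorname{pen}(W)=\frac12\|W\|^2$.
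- **Two layers (2L).** Take $\hat W=W_2W_1$ from any measurably chosen global minimiser of $\mathcal L(W_2W_1)+\frac1{2\tau}(\|W_2\|_F^2/C+\|W_1\|_F^2)$, with width at least $D$. This is the same as minimising $\mathcal L+\operatorname{pen}/\tau$ with the nuclear norm $\operatorname{pen}(W)=\|W\|_*/\sqrt C$ (Srebro et al., 2004).

The variance of a class mean, the variance of a jittered input, and their correlation are
$$S_j=\zeta_j(\beta_j+1/n),\qquad T_j=\zeta_j(\beta_j+1+s_j^2),\qquad h_j=\sqrt{S_j/T_j}.$$
We also write $S$ and $T$ for the corresponding diagonal matrices. The *recovered fraction* of direction $j$ is
$$\hat L_j=\frac{\zeta_j}{S_j}\cdot\frac1C\sum_c\mathbb E[\hat w_{cj}\bar x_{cj}].$$
Since $\mathbb E[\mu_{cj}\mid\text{data}]=\zeta_j\beta_j\bar x_{cj}/S_j$, direction $j$ contributes $\beta_j\hat L_j$ to the expected test logit of the true class. The Bayes weights contribute $\beta_j$.

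### 3.2 The Profile

Write $\Lambda=\log C$. We pair each $r\in(-1,1)^D$ with the vector $v$ given by $v_j=r_j/(1-r_j^2)$, and set
$$I=-\frac12\sum_j\log(1-r_j^2),\qquad M=\sum_jv_j(h_j-r_j),\qquad J=I+M. \tag{1}$$
Intuitively, $r_j$ is the correlation between an input and the classes it is confused with, and $J$ is the amount of loss removed. Each learner has a path, indexed by $u\ge0$ and starting at $v=0$:
$$\text{GF: }\ \frac{dv_j}{du}=T_j(h_j-r_j),\qquad \text{WD: }\ v_j=uT_j(h_j-r_j),\qquad \text{2L: }\ r_j=\Big(h_j-\frac1{u\sqrt{T_j}}\Big)_+. \tag{2}$$
Along each path $0\le r_j<h_j$, and $J$ is continuous and nondecreasing. The path stops when either the time or the loss runs out:
$$\theta=\min(\tau,\theta_{\rm fit}),\qquad \theta_{\rm fit}=\inf\{u:J\ge\log C\}. \tag{3}$$
Unless stated otherwise, $r,v,I,M,J$ denote the values at $u=\theta$. The predicted classifier $W_v$ and the predicted recovered fractions are
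$$(W_v)_{cj}=\frac{v_j}{\sqrt{S_jT_j}}\,\bar x_{cj},\qquad L_j=\frac{\zeta_jv_j}{\sqrt{S_jT_j}}. \tag{4}$$

**Assumption 1 (Many-class regime)** *$C\to\infty$, and all other parameters may depend on $C$, subject to the following for a fixed $\alpha>0$.*

*(a) $1-h_{\max}^2\ge\alpha$, where $h_{\max}=\max_jh_j$.*

*(b) $\tau\operatorname{tr}T\le C^{o(1)}$ for GF and WD, and $\tau^2\operatorname{tr}T\le C^{o(1)}$ for 2L.*

*(c) $M\ge\alpha\log C$.*

Part (a) holds when $n\ge2$ and the $\beta_j$ are bounded. Appendix A checks the assumption for block spectra and power laws.

### 3.3 What the Model Learns

**Theorem 1 (solution of cross-entropy training)** *Suppose Assumption 1 holds.*

*(i) For GF and WD,*
$$\mathbb E\|\hat W-W_v\|^2=o\big(\mathbb E\|W_v\|^2\big),\qquad \mathbb E\mathcal L(\hat W)=\log C-J+o(\log C).$$

*(ii) For GF, WD and 2L, and any sets $Q$ of directions with $\liminf|Q|/(n\log C)>0$,*
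$$\frac1{|Q|}\sum_{j\in Q}|\hat L_j-L_j|\to0.$$

**Corollary 1 (the budget)** *Under Assumption 1, all three learners satisfy*
$$\sum_j(1+n\beta_j)\hat L_j\le\frac{2+o(1)}{1-h_{\max}^2}\,n\log C.$$
*For GF and WD with $\tau\ge\theta_{\rm fit}$, the sum is at least $(1-o(1))\,n\log C$.*

For WD, Eq. 4 is a regularised discriminant:
$$(W_v)_{cj}=\frac{\bar x_{cj}}{\theta^{-1}+(1-r_j^2)T_j}.$$
Its ridge has a floor $1/\theta_{\rm fit}$, and weaker weight decay within the range of Assumption 1(b) does not lower it.

The profile is simplest when $\beta_j=s_j=0$ and $n$ is large. Then $r_j\sim v_j$, so $L_j\sim1-e^{-\theta\zeta_j}$ for GF and $L_j\sim\zeta_j/(\zeta_j+\theta^{-1})$ for WD. The equation for $\theta_{\rm fit}$ becomes
$$\sum_j(2L_j-L_j^2)\sim2n\log C. \tag{5}$$
This takes the place of the ridgeless squared-loss equation $\sum_jL_j=nC$. At $n=10$, moving from 100 to 1000 classes multiplies $nC$ by ten, but raises $2n\log C$ only from 92 to 138.

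Learning the first layer makes the cutoff sharp. For 2L, $L_j=0$ whenever $\zeta_j(\beta_j+1/n)\le\theta^{-2}$.

### 3.4 Preferences of the Model

In this subsection the jitter is uniform, $s_j=s$, and $n\ge2$. We start with two equally predictive directions.

**Proposition 1 (ratio of recovered fractions)** *For the GF and WD profiles, if $\zeta_j>\zeta_k$ and $\beta_j=\beta_k$, then $1<L_j/L_k<\zeta_j/\zeta_k$. The ratio decreases strictly with $n$ and with $s$.*

At $\beta_j\equiv0$ it follows that the ratio of subspace averages $L_{hi}/L_{lo}$ decreases for any two subspaces with separated availabilities. This ratio is the weak-signal expression for $t_\star^2$ in the CCJ paper.

To treat strong signals we use a *block task*. The coordinates form finitely many blocks. Each block has fixed $\zeta$ and $\beta$, and its size is asymptotic to a positive constant times $\log C$. The values $n,s,\tau$ are fixed. Two blocks of equal size have parameters $(\zeta_{hi},\beta)$ and $(\zeta_{lo},t^2\beta)$, where $\zeta_{hi}>\zeta_{lo}$ and $\beta,t>0$. The other blocks carry no signal.

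A *conflict input* adds the high-variance signal of class $a$ and the low-variance signal of class $b$ to a new background. For uniformly random $a\ne b$, let $m_{ab}$ be the logit of $a$ minus the logit of $b$.

**Theorem 2 (the threshold falls with IPC and jitter)** *In a block task trained by GF or WD, the limit $m(t,n,s)=\lim_{C\to\infty}\mathbb E[m_{ab}]/\log C$ exists and is continuous in $t$.*

*(a) $m>0$ for $t\le1$, and $m<0$ for $t^2\ge\zeta_{hi}/\zeta_{lo}$.*

*(b) Suppose $m(t,n,s)\le0$. If $n'\ge n$, $s'\ge s$ and $(n',s')\neq(n,s)$, then $m(t,n',s')<0$.*

*Hence $t_\star=\min\{t:m\le0\}$ satisfies $1<t_\star^2<\zeta_{hi}/\zeta_{lo}$, and decreases strictly with $n$ and with $s$.*

In this regime, Theorem 2 proves the threshold statements in both claims of the CCJ paper. That paper's second claim also asserts that every recovered fraction grows with IPC. This part does not carry over to cross-entropy: once $\theta=\tau$, each $L_j$ decreases with $n$ (Eq. 15).

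### 3.5 Nonlinear Networks

For nonlinear networks we have a bound rather than a solution. Consider bias-free ReLU networks $f$ with $d\ge2$ weight matrices, trained without jitter. Define the gap
$$\Delta_c(x)=f_c(x)-\frac1{C-1}\sum_{k\ne c}f_k(x),$$
and let $\Delta_{\rm tr}$ be the average of $\Delta_c(x_{ci})$ over the training set.

**Theorem 3 (ReLU networks)** *There is an absolute constant $c_0$ with the following property. Let $K=\lceil c_0n\log(nC)\rceil\le D$, let $\zeta_{(K)}$ be the $K$-th largest availability, and let all hidden widths be at least $2K$. Fix a set $Q$ of at most $C$ directions, and let $\mu_c^Q$ be the part of $\mu_c$ in $Q$.*

*With probability at least $1-3/C$, for every $\gamma>0$, every global minimiser of the mean cross-entropy plus $\gamma\sum_l\|W_l\|_F^2$ satisfies, for all inputs $x_1,\dots,x_C$,*
$$\frac1C\sum_c\big|\Delta_c(x_c+\mu_c^Q)-\Delta_c(x_c)\big|\le34\,(2K)^{d/2-1}\sqrt{\frac{n\max_{j\in Q}\zeta_j\beta_j}{\zeta_{(K)}}}\;\Delta_{\rm tr}.$$

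Assumption 1 is not needed here, and the weight decay may be arbitrarily small. The factor multiplying $\Delta_{\rm tr}$ depends on $C$ only through $K$.

## 4 Covariance Jitter and Test Accuracy

The weights in Eq. 4 depend on the distribution only through $S$ and $T$. Uniform jitter gives the same $S$ and $T$ as an unjittered task with parameters
$$n'=(1+s^2)n,\qquad\zeta'_j=(1+s^2)\zeta_j,\qquad\beta_j'=\beta_j/(1+s^2).$$
In this sense jitter multiplies the IPC by $1+s^2$, and so spreads the loss over more directions.

To find the effect on accuracy, define
$$P=\sum_j\beta_jL_j,\qquad b_j=L_j\sqrt{(\beta_j+1/n)(\beta_j+1)},\qquad U=\max\{b\cdot r':I(r')\le\log C\}.$$
Here $P$ is the predicted test logit of the true class, and $U$ is that of its strongest typical competitor. Accuracy is averaged over the training set and a clean test input from a uniformly random class.

**Theorem 4 (accuracy threshold)** *Consider GF or WD under Assumption 1, with $\theta\max_jT_j=O(1)$. Fix $\delta>0$.*

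*(a) If $P\le U-\delta\log C$, the accuracy tends to 0.*

*(b) If $P\ge U+\delta\log C$, the accuracy tends to 1 once a data-dependent set of classes, of expected size $o(C)$, is excluded from the arg max. Test inputs from excluded classes count as errors.*

**Corollary 2 (separation)** *Fix $n\ge2$. Take two blocks of $K=\lceil6n\log C\rceil$ directions, with $(\zeta,\beta)=(1,0)$ and $(\zeta,\beta)=(\zeta_0,1)$. There are $\zeta_0>0$ and $s>0$, depending only on $n$, such that the following hold as $C\to\infty$.*

1. *Without jitter, GF and WD have accuracy tending to 0 whenever $1\le\tau\le C^{o(1)}$.*
2. *Least squares on the same data, with one-hot targets, has accuracy tending to 1.*
3. *With jitter $s$ and any fixed $\tau\ge1$, GF and WD have accuracy tending to 1 in the sense of Theorem 4(b).*

In this example the sample size is exponential in the dimension, so the data determine the covariance almost exactly. The failure is caused by the training objective.

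## 5 Conclusion and Limitations

In many-class Gaussian tasks, linear cross-entropy training spends a budget of order $n\log C$ directions, and spends it on the most available ones. Each image per class adds to the budget, while further classes add only logarithmically. This gives a reason why IPC governs the preference for high-variance features, and why covariance jitter weakens that preference.

The limit is taken in $\log C$, so convergence may be slow, and we report no experiments. We do not prove monotonicity of the threshold at fixed $C$. The exact results exclude training times polynomial in $C$, and hence the maximum-margin limit. They also assume Gaussian data whose signal and background covariances share an eigenbasis. Theorem 3 concerns global minimisers rather than training dynamics. We do not know whether the exclusion of classes in Theorem 4(b) is needed.

## A Validity of the Assumptions

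We first record some elementary bounds. From Eq. 1,
$$\partial I/\partial r_j=v_j,\qquad \partial J/\partial v_j=h_j-r_j,\qquad 0<dr_j/dv_j\le1.$$
Also $|r|^2\le2I$, $I\le v\cdot r$ and $v_j\le r_j/(1-h_{\max}^2)$. Since $J\le\Lambda$, Assumption 1(a) gives
$$J\le h\cdot v=M+v\cdot r\le\frac{2J}{1-h_{\max}^2},\qquad \max_jv_j=O(1),\qquad |v|^2=O(\Lambda). \tag{6}$$

For GF and WD, Eq. 2 gives $\theta T_j(h_j-r_j)\le v_j\le\theta T_jh_j$ and $h_j-r_j\ge h_je^{-\theta T_j}$. Therefore
$$\sum_j\theta S_je^{-2\theta T_j}\le M\le J\le\theta\operatorname{tr}S,\qquad \theta M\le\mathbb E\|W_v\|^2=\sum_j\frac{v_j^2}{T_j}\le\theta J. \tag{7}$$
For WD the last sum equals $\theta M$. For GF the last inequality follows from Cauchy–Schwarz and $dJ/du=\sum_j\dot v_j^2/T_j$.

**Block tasks.** Parts (a) and (b) of Assumption 1 are immediate. For GF and WD, Eq. 7 gives $\theta\operatorname{tr}S\ge\min(\tau\operatorname{tr}S,\Lambda)$. As $\theta T_j=O(1)$, it also gives (c).

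For 2L, $M=\sum_jv_j/(\theta\sqrt{T_j})$, and (c) holds if some block has $\tau^2S_j>1$. Indeed, either $\theta=\tau$ and $v_j$ is bounded below on that block, or $\sum_jv_j\ge J=\Lambda$.

**Power laws.** Consider GF or WD with $\zeta_j=j^{-p}$, $p>1$, $n\ge2$, $n\beta_j=O(1)$, no jitter, and $D/(n\Lambda)\to\infty$. The bounds above give $h_jv_j\asymp\min(1,u\zeta_j)/n$ along the path. Hence $\theta_{\rm fit}\asymp(n\Lambda)^p$ by Eq. 6. If $\theta_{\rm fit}\le\tau\le C^{o(1)}$, then (b) holds, and the coordinates $\theta^{1/p}\le j\le2\theta^{1/p}$ give (c) through Eq. 7.

## B Proofs of the Results

We bound the loss from above at $W_v$ and from below at every classifier. The two bounds match to leading order, and convexity then locates the trained model. Small constants such as $\epsilon$ are sent to zero after $C\to\infty$. The exponent in $C^{-\Omega(1)}$ may depend on them.

### B.1 Notation

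Let $g_c=S^{-1/2}\bar x_c$ and $z=T^{-1/2}x$. The $g_c$ are independent standard Gaussian vectors, and the logits of $W_v$ are $\sum_jv_jg_{cj}z_j$.

Given the training set, let $\nu_c$ be the law of a jittered training input of class $c$. Let $\nu$ be the law of $(y,x)$ with $y$ uniform and $x\sim\nu_y$. Averaged over the data, $z$ is standard Gaussian, has coordinate correlations $h_j$ with $g_y$, and is independent of the other $g_c$.

For a data-dependent $W$ and a vector $r$, define
$$\hat v_j=\frac{\sqrt{T_j}}C\sum_c\mathbb E[w_{cj}g_{cj}],\qquad R_{cj}=\sqrt{T_j}(h_j-r_j)g_{cj}.$$
Then $\mathbb E\langle W,R\rangle=\hat v\cdot(h-r)$. For $W=\hat W$ we have $\hat L_j=\zeta_j\hat v_j/\sqrt{S_jT_j}$.

Let $\mathbb Q_r$ be the law of two standard Gaussian vectors $(g,z)$ whose coordinate pairs are independent with correlations $r_j$. Its log-density with respect to the independent law is
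$$\imath_r(g,z)=I(r)+\sum_jv_jg_jz_j-\frac12\sum_jv_jr_j(g_j^2+z_j^2). \tag{8}$$
Thus $e^{\imath_r}$ has Gaussian mean one in either argument when the other is fixed.

Under $\mathbb Q_r$, we have $\imath_r-I=\frac12\sum_jr_j(X_j^2-Y_j^2)$, where $X_j$ and $Y_j$ are the standardised sum and difference of $g_j$ and $z_j$. For $0<a<1$ its moment generating function is $\prod_j(1-a^2r_j^2)^{-1/2}\le e^{a^2I}$. Taking $a=\epsilon/2$ gives, for $I\le\Lambda$ and $0<\epsilon<1$,
$$\mathbb Q_r(\imath_r>I+\epsilon\Lambda)\le C^{-\epsilon^2/4}. \tag{9}$$

We also use Bernstein's inequality in the following form. A Gaussian quadratic form with operator norm $O(1)$ and squared Frobenius norm $O(V)$ deviates from its mean by $a$ with probability at most $2\exp(-\Omega(\min(a^2/V,a)))$.

### B.2 Upper bound on the loss

**Lemma 1 (loss of the profile)** *Fix $\delta>0$. Let $v\ge0$ be any vector with $\max_jv_j=O(1)$ and $|v|^2+h\cdot v=O(\Lambda)$. Setting some rows of $W_v$ to zero gives a classifier $W_v^\circ$ such that, uniformly in $v$,*
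$$\mathbb E\|W_v^\circ-W_v\|^2\le C^{-\Omega(1)}\mathbb E\|W_v\|^2,\qquad \mathbb E\mathcal L(W_v^\circ)\le\log\big(1+2e^{\Lambda-J(v)+3\delta\Lambda}\big)+C^{-\Omega(1)}.$$

*Proof.* Put $q(g)=\frac12\sum_jv_jr_j(g_j^2-1)$, and set row $c$ to zero when $q(g_c)>\delta\Lambda$. By Bernstein's inequality this event has probability $C^{-\Omega(1)}$. The first bound follows from Cauchy–Schwarz and the Gaussian moment bound $\mathbb E|w|^4\le3(\mathbb E|w|^2)^2$.

By Eq. 8,
$$\sum_jv_jg_jz_j=\imath_r(g,z)+(h\cdot v-J)+q(g)+q(z),\qquad h\cdot v-J\ge0.$$
Write $f_c$ for the logits of $W_v^\circ$. Call $(y,x)$ typical if $q(g_y)\le\delta\Lambda$, $q(z)\le\delta\Lambda$ and $f_y\ge h\cdot v-\delta\Lambda$. This event does not involve the other classes, and it fails with probability $C^{-\Omega(1)}$.

On this event, averaging over the other classes gives
$$\mathbb E\sum_{c\ne y}e^{f_c-f_y}\le Ce^{-h\cdot v+\delta\Lambda}\big(1+e^{h\cdot v-J+2\delta\Lambda}\big)\le2e^{\Lambda-J+3\delta\Lambda}.$$
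The term 1 accounts for the rows set to zero. Jensen's inequality now bounds the loss on typical inputs.

The loss of any input is at most $\Lambda+2\max_c|f_c|$. This has second moment $O(\Lambda^2)$, by Bernstein's inequality and a union bound. Atypical inputs therefore contribute $C^{-\Omega(1)}$. □

We apply the lemma to a slightly enlarged profile. Under Assumption 1, for small fixed $\epsilon$,
$$J((1+\epsilon)v)\ge J+\epsilon M-\tfrac12\epsilon^2|v|^2\ge J+\tfrac12\epsilon\alpha\Lambda.$$
With $\delta=\epsilon\alpha/8$, the classifier $W^+=W^\circ_{(1+\epsilon)v}$ therefore satisfies
$$\mathbb E\mathcal L(W^+)\le\Lambda-J+C^{-\Omega(1)}. \tag{10}$$

### B.3 Lower bound on the loss

**Lemma 2 (certificate)** *Fix $\delta\in(0,1)$. Uniformly over $r\in(-1,1)^D$ with $I(r)\le(1-\delta)\Lambda$, and over data-dependent $W$ obeying a given bound $\operatorname{tr}T\cdot\mathbb E\|W\|^2\le C^{o(1)}$,*
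$$\mathbb E\mathcal L(W)+\hat v\cdot(h-r)\ge\Lambda-I(r)-o(\Lambda).$$

*Proof.* We assign each input to the wrong classes in a way that imitates $\mathbb Q_r$. Fix $0<\epsilon\le\delta/2$, and define
$$k(g,x)=e^{\imath_r(g,z)}\,\mathbf 1\{\imath_r\le I+\epsilon\Lambda,\ |x|^2\le\Lambda\operatorname{tr}T\}\le C^{1-\epsilon}.$$
Under $\mathbb Q_r$ the indicator fails with probability $p=C^{-\Omega(1)}$. This follows from Eq. 9 and from $\mathbb Ee^{|x|^2/(4\operatorname{tr}T)}\le\sqrt2$.

Put $k_c(y,x)=\mathbf 1\{c\ne y\}k(g_c,x)$ and $\sigma=\frac1C\sum_ck_c$. Given $(y,x)$, the terms are independent, have mean at most 1, and are at most $C^{1-\epsilon}$. The conditional variance of $\sigma$ is therefore at most $C^{-\epsilon}$, and
$$\mathbb E\int(\sigma-1)^2\,d\nu\le C^{-\epsilon}+p+1/C=C^{-\Omega(1)}. \tag{11}$$

**A linear lower bound.** Give each class $c\ne y$ the probability $k_c/(C\max(\sigma,1))$, and give the remainder to $y$. Each wrong class receives at most $e^{-H}$, where $H=(1-\epsilon)\Lambda-I$. The entropy of this distribution is thus at least $H\min(\sigma,1)$.

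For any probability vector $\pi$, Gibbs' inequality gives $\log\sum_ce^{f_c}\ge\sum_c\pi_c(f_c-\log\pi_c)$. Applying it and integrating,
$$\mathcal L(W)\ge H\int\min(\sigma,1)\,d\nu-\langle W,\tilde R\rangle,\qquad \tilde R_c=\int\min(\sigma,1)\,x\,d\nu_c-\int\frac{k_c\,x}{\max(\sigma,1)}\,d\nu.$$
It suffices to prove $\mathbb E|\tilde R_c-R_c|^2\le C^{-\Omega(1)}\operatorname{tr}T$. Cauchy–Schwarz, Eq. 11 and $\epsilon\to0$ then finish the proof.

Let $m_c=T^{1/2}\operatorname{diag}(r)g_c$, so that $R_c=\bar x_c-m_c$. Then
$$\tilde R_c-R_c=-\int(1-\sigma)_+x\,d\nu_c+\int k_c\Big(1-\frac1{\max(\sigma,1)}\Big)x\,d\nu-\Big(\int k_cx\,d\nu-m_c\Big).$$

**The first term.** By Jensen's inequality and the symmetry of the classes, its second moment is at most $\mathbb E\int(1-\sigma)_+^2|x|^2d\nu$. This is at most $C^{-\Omega(1)}\operatorname{tr}T$, by Cauchy–Schwarz, $(1-\sigma)_+\le1$ and Eq. 11.

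**The second term.** Its norm is at most $Y_c\sqrt{\Lambda\operatorname{tr}T}$, where
$$Y_c=\int k_c\Big(1-\frac1{\max(\sigma,1)}\Big)d\nu\ \le\ Z_c=\int k_c\,d\nu.$$
By symmetry, $\mathbb EY_c=\mathbb E\int(\sigma-1)_+d\nu=C^{-\Omega(1)}$.

Given $g_c$, the variable $Z_c$ is $1/C$ times a sum of independent terms, one for each other class. Each term lies in $[0,C^{1-\epsilon}]$ and has mean at most 1. So $\mathbb E[Z_c\mid g_c]\le1$ and $\operatorname{Var}(Z_c\mid g_c)\le C^{-\epsilon}$. Splitting on whether $Z_c\le2$ gives
$$Y_c^2\le2Y_c+4\big(Z_c-\mathbb E[Z_c\mid g_c]\big)^2.$$
Hence $\mathbb EY_c^2=C^{-\Omega(1)}$.

**The third term.** Given $g_c$, the same independence bounds the total variance of $\int k_cx\,d\nu$ by $C^{-\epsilon}\Lambda\operatorname{tr}T$. Its conditional mean is
$$(1-1/C)\big(m_c-\mathbb E_{\mathbb Q_r}[x\,\mathbf 1\{\text{the indicator fails}\}\mid g_c]\big).$$
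This differs from $m_c$ by $O((C^{-2}+\sqrt p)\operatorname{tr}T)$ in mean square. □

### B.4 Proof of Theorem 1 and Corollary 1

Lemma 2 applies to all three learners. First, $I=J-M\le(1-\alpha)\Lambda$. Second, $\mathcal L(0)=\Lambda$ gives $\operatorname{pen}(\hat W)\le\tau\Lambda$ for WD and 2L, and $\|W\|\le\operatorname{pen}(W)$ for 2L. For GF it gives $\int_0^\infty\|\nabla\mathcal L\|^2du\le\Lambda$, so $\|W(u)\|^2\le u\Lambda$.

We also have $\tau/\theta\le C^{o(1)}$. For GF and WD this follows from $\theta\operatorname{tr}S\ge M\ge\alpha\Lambda$. For 2L, $M>0$ forces $\theta^2S_j>1$ for some $j$.

For each learner we prove that the certificate is tight:
$$\mathbb E\mathcal L(\hat W)+\hat v\cdot(h-r)\le\Lambda-I+o(\Lambda). \tag{12}$$

**The penalised learners.** Compare $\hat W$ with $W^+$, multiply the objective by $\tau/\theta\ge1$, and use $\mathcal L\ge0$. Either $\theta=\tau$ or $J=\Lambda$, so Eq. 10 gives
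$$\mathbb E\mathcal L(\hat W)+\mathbb E\operatorname{pen}(\hat W)/\theta\le\Lambda-J+\mathbb E\operatorname{pen}(W^+)/\theta+o(1). \tag{13}$$

For WD, $W_v=\theta R$ and $\mathbb E\operatorname{pen}(W^+)/\theta\le(1+\epsilon)^2M/2$. Completing the square,
$$\mathbb E\operatorname{pen}(\hat W)/\theta=\mathbb E\langle\hat W,R\rangle-M/2+\mathbb E\|\hat W-W_v\|^2/(2\theta).$$
Substituting into Eq. 13 gives Eq. 12 with the extra term $\mathbb E\|\hat W-W_v\|^2/(2\theta)$ on the left. Lemma 2 then forces $\mathbb E\|\hat W-W_v\|^2=o(\theta\Lambda)$.

For 2L, the nuclear norm is at most the sum of the column norms. Hence
$$\mathbb E\operatorname{pen}(W^+)/\theta\le(1+\epsilon)\sum_j\frac{v_j}{\theta\sqrt{T_j}}=(1+\epsilon)M.$$
Here $R_{cj}=\min(\sqrt{S_j},1/\theta)g_{cj}$. The matrix $R^\top R/C$ has mean at most $\theta^{-2}$ times the identity. Its mean squared Frobenius deviation is at most $2(\operatorname{tr}S)^2/C$. Duality of the nuclear and operator norms gives
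$$\mathbb E\langle\hat W,R\rangle\le\mathbb E\operatorname{pen}(\hat W)/\theta+\tau\Lambda(2/C)^{1/4}\sqrt{\operatorname{tr}S}.$$
The last term is $o(1)$, so Eq. 13 implies Eq. 12.

**Gradient flow up to time $\theta$.** For $u\le\theta$, let $V(u)=W_{v(u)}$, and let $V^\circ(u)$ be its truncation from Lemma 1. Eq. 2 says that $\dot V=R(u)$. By convexity of $\mathcal L$,
$$\frac{d}{du}\frac12\|W-V\|^2\le\mathcal L(V^\circ)-\mathcal L(W)-\langle W,R\rangle+\langle V,R\rangle+\|\nabla\mathcal L(W)\|\,\|V-V^\circ\|.$$
By Lemmas 1 and 2, the first four terms have expectation at most
$$(\Lambda-J(u)+3\delta\Lambda)-(\Lambda-I(u))+M(u)+o(\Lambda)=3\delta\Lambda+o(\Lambda),$$
uniformly in $u\le\theta$. By Cauchy–Schwarz, Lemma 1 and Eq. 7, the last term has expected integral at most $C^{-\Omega(1)}\theta\Lambda$. Sending $\delta\to0$,
$$\sup_{u\le\theta}\mathbb E\|W(u)-V(u)\|^2=o(\theta\Lambda).$$

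**Gradient flow after time $\theta$.** Convexity also gives
$$\frac d{du}\frac12\|W-W^+\|^2\le\mathcal L(W^+)-\mathcal L(W). \tag{14}$$
If $\theta<\tau$, then $J=\Lambda$. By Eq. 10, $\mathbb E\|W-W^+\|^2$ then grows by at most $\tau C^{-\Omega(1)}=o(\theta\Lambda)$ on $[\theta,\tau]$. Also $\mathbb E\|W^+-W_v\|^2=(O(\epsilon^2)+o(1))\theta\Lambda$. Thus $\mathbb E\|\hat W-W_v\|^2=o(\theta\Lambda)$ whether or not $\theta=\tau$.

Each $v_j(u)$ is concave, so $0\le v_j(\theta)-v_j((1-\epsilon)\theta)\le\epsilon v_j(\theta)$. Integrate Eq. 14 over $[(1-\epsilon)\theta,\theta]$, and use that the loss decreases along the flow. This gives
$$\mathbb E\mathcal L(\hat W)\le\mathbb E\mathcal L(W^+)+\frac{\mathbb E\|W((1-\epsilon)\theta)-W^+\|^2}{2\epsilon\theta}\le\Lambda-J+O(\epsilon\Lambda)+o(\Lambda).$$

**Part (i).** For GF and WD, $\mathbb E\|R\|^2=\sum_jT_j(h_j-r_j)^2\le M/\theta$. The distance bounds above therefore give $\hat v\cdot(h-r)=M+o(\Lambda)$. This completes Eq. 12 for GF. Eq. 12 and Lemma 2 then give the value of the loss. The relative error bound follows from $\mathbb E\|W_v\|^2\ge\alpha\theta\Lambda$.

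**Part (ii).** Let $e$ be deterministic, with $\max_j|e_j|=O(1)$ and $|e|^2=O(\Lambda)$. For small $\epsilon$, Assumption 1 and Eq. 6 give
$$I(r+\epsilon e)\le I+\epsilon\,v\cdot e+O(\epsilon^2\Lambda)\le(1-\alpha/2)\Lambda.$$
Apply Lemma 2 at $r+\epsilon e$ and combine it with Eq. 12. The result is $\epsilon(\hat v-v)\cdot e\le O(\epsilon^2\Lambda)+o(\Lambda)$. Using both signs of $e$, we get $(\hat v-v)\cdot e=o(\Lambda)$.

The vector $\hat v$ is deterministic, so we may take $e_j=\sqrt{\Lambda/|Q|}\operatorname{sign}(\hat v_j-v_j)$ on $Q$, and zero elsewhere. Then $\sum_{j\in Q}|\hat v_j-v_j|=o(\sqrt{|Q|\Lambda})$. Since $\zeta_j/\sqrt{S_jT_j}\le\sqrt n$, part (ii) follows.

**The corollary.** The sum in question equals $n\,h\cdot\hat v$. Taking $e=r$ gives $r\cdot\hat v=r\cdot v+o(\Lambda)$. By Eq. 12 and $\mathcal L\ge0$,
$$h\cdot\hat v\le\Lambda-I+\frac{2I}{1-h_{\max}^2}+o(\Lambda)\le\frac{2\Lambda}{1-h_{\max}^2}+o(\Lambda).$$
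For GF and WD, $h\cdot\hat v=M+r\cdot v+o(\Lambda)\ge J-o(\Lambda)$. Finally, $J=\Lambda$ when $\tau\ge\theta_{\rm fit}$. □

### B.5 Proof of Proposition 1 and Theorem 2

In one coordinate, the GF or WD value of $v$ is a function of $\theta T$ and $h$. Define
$$\kappa=1-\frac{\partial\log v}{\partial\log(\theta T)},\qquad \chi=\frac{\partial\log v}{\partial\log h}-1.$$
We regard both as functions of $(v,h)$ on the domain $0<r<h<1$. Since $v$ has positive derivative in $\theta T$, we have $\kappa<1$.

**Lemma 3 (monotonicity)** *For GF and WD, $\kappa$ and $\chi$ are positive, strictly increasing in $v$, and decreasing in $h$.*

*Proof.* Put
$$\phi=v\frac{dr}{dv}=\frac{r(1-r^2)}{1+r^2},\qquad A=\frac{\phi}{h-r}=\frac r{1+r^2}\,(1+r)\,\frac{1-r}{h-r}.$$
Each of the three factors increases with $r$. So $A$ increases strictly in $v$ and decreases in $h$. For WD, differentiating Eq. 2 gives
$$\kappa_0=\frac A{1+A},\qquad\chi_0=\frac{r-\phi}{h-(r-\phi)}.$$
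As $r-\phi=2r^3/(1+r^2)$ is increasing, both have the stated properties.

For GF, $d\log v/du=\omega:=T(h-r)/v$, and $\partial\log\omega/\partial\log v=-(1+A)$. Differentiate the identity $1-\kappa=u\omega$ along the path, and differentiate the flow with respect to $\log h$. Both $f=\kappa$ and $f=\chi$ then solve
$$\frac{df}{d\log v}=(1+A)(f_0-f),\qquad f(0+)=0,$$
where $f_0$ is the corresponding WD function. Hence $f(v)$ is the average of $f_0$ under the probability law on $(0,v)$ with distribution function
$$v'\mapsto\exp\Big(-\int_{v'}^v(1+A(w,h))\,\frac{dw}w\Big).$$
It follows that $0<f<f_0$, so $f$ increases strictly. Lowering $h$ raises $f_0$. It also raises $A$, which makes the law stochastically larger. Both changes raise $f$. □

Now treat $n>1$, $s^2$ and $\theta$ as independent real variables. Since $L=\zeta v/(hT)$,
$$d\log L=(1-\kappa)\,d\log\theta-\frac{\chi}{2n(1+n\beta)}\,dn-\frac{\kappa+\chi/2}{\beta+1+s^2}\,d(s^2). \tag{15}$$
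The correlation $h$ increases with $\beta$. Lemma 3 and Eq. 15 therefore give the following fact.

$(*)$ *Wherever $v_j>v_k$ and $\beta_j\le\beta_k$, the function $\log(L_j/L_k)$ has strictly negative derivatives in $\theta$, $n$ and $s^2$.*

Next, the stopping value in Eq. 3 is nondecreasing in $n$ and in $s$. To see this, fix the path parameter. One coordinate contributes $dJ=(h-r)v\,d\log v+hv\,d\log h$. Raising $n$ lowers both $h$ and $v$, so it lowers $J$. Raising $s$ gives $d\log h=-\frac12d\log T$ and $d\log v\le\frac12d\log T$. So $dJ\le-\frac12rv\,d\log T<0$.

*Proof of Proposition 1.* At equal $\beta$, we have $h_j=h_k$, $T_j/T_k=\zeta_j/\zeta_k$ and $L_j/L_k=v_j/v_k$. The bounds follow from $0<\kappa<1$. In particular $v_j>v_k$ everywhere, so $(*)$ and the monotonicity of $\theta$ give the rest. □

*Proof of Theorem 2.* Both learners have $\sum_c\hat w_c=0$. Hence
$$\mathbb E[m_{ab}]=\frac C{C-1}\Big(\sum_{j\in hi}\beta_j\hat L_j-\sum_{j\in lo}\beta_j\hat L_j\Big).$$
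The function $J/\Lambda$ converges to a limit that is continuous in all parameters and strictly increasing in $u$. So $\theta$ converges to a limit that is continuous in $t$ and nondecreasing in $n$ and $s$. By Appendix A and Theorem 1(ii), $m$ is a fixed positive multiple of $p_{hi}-p_{lo}$. Here $p=\beta L$ is computed in one coordinate of the block.

In terms of $p$,
$$v=p\sqrt{\Big(1+\frac{1+s^2}\beta\Big)\Big(1+\frac1{n\beta}\Big)}. \tag{16}$$
Eq. 2 becomes $dp/du=\zeta\beta(1-r/h)$ for GF, and $p=u\zeta\beta(1-r/h)$ for WD. By Eq. 16, $r/h$ increases strictly in $p$ and decreases strictly in $\beta$. By scalar comparison, $p$ increases strictly in $\zeta\beta$ at fixed $\beta$, and in $\beta$ at fixed $\zeta\beta$. The two blocks share the same $\theta$, so (a) follows.

For (b), part (a) gives $t>1$. Join the two values of $(n,s^2,\theta)$ by a segment, along which no coordinate decreases. Wherever $p_{hi}=p_{lo}$ on this segment, Eq. 16 gives $v_{hi}>v_{lo}$. By $(*)$, $\log(p_{hi}/p_{lo})$ has a strictly negative derivative at each of its zeros. It starts at or below zero, so it ends strictly below zero. The statements about $t_\star$ follow by continuity in $t$. □

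### B.6 Proof of Theorem 3

**A reference network.** On the top $K$ coordinates, consider the logits $\sum_jg_{cj}z_j$. For a training input, the true logit has mean $\sum_jh_j\ge K/\sqrt n$, and the others have mean zero. Apply Bernstein's inequality and a union bound over the $nC^2$ logits. For $c_0$ large, all deviations are at most $K/(4\sqrt n)$ with probability at least $1-1/C$. Every training margin is then at least $K/(2\sqrt n)$.

By Chebyshev's inequality, $\sum_{c,j}g_{cj}^2\le2CK$ with probability at least $1-1/C$. Realise these logits by passing the positive and negative parts of the $K$ coordinates through identity layers. The product of the Frobenius norms of the layers is then at most
$$\Pi_0=(2K)^{d/2}\sqrt{2C/\zeta_{(K)}}.$$

**The minimiser.** Let $\Pi$ be the same product for a minimiser. If $\Pi=0$ the claim is trivial. Otherwise, rescale each layer of the reference network to have the same norm as in the minimiser. The two penalties now agree, and the reference has margin at least $m_0=\Pi K/(2\sqrt n\,\Pi_0)$.

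The minimiser's loss is therefore at most $\log(1+(C-1)e^{-m_0})$. By Jensen's inequality, it is at least $\log(1+(C-1)e^{-\Delta_{\rm tr}})$. So $\Delta_{\rm tr}\ge m_0$, which reads
$$\Pi\le4\sqrt2\,(2K)^{d/2-1}\sqrt{nC/\zeta_{(K)}}\;\Delta_{\rm tr}.$$

**The effect of the signal.** Let $\mu^Q$ be the matrix with rows $\mu_c^Q$. A standard Gaussian $C\times|Q|$ matrix has operator norm at most $\sqrt C+\sqrt{|Q|}+a$ with probability at least $1-e^{-a^2/2}$. Hence, with probability at least $1-1/C$,
$$\|\mu^Q\|_{\rm op}\le3\sqrt{C\max_{j\in Q}\zeta_j\beta_j}.$$
The gaps are obtained by centring the rows of the last layer and multiplying by $C/(C-1)\le2$. Centring does not increase the Frobenius norm. Since ReLU is 1-Lipschitz, Cauchy–Schwarz over $c$ bounds the left side of the theorem by
$$\frac2C\Big(\prod_{l\ge2}\|W_l\|_F\Big)\|W_1(\mu^Q)^\top\|_F\le\frac{2\Pi}C\|\mu^Q\|_{\rm op}.$$
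Combining these bounds gives the constant $24\sqrt2<34$. □

### B.7 Proof of Theorem 4 and Corollary 2

**Reduction to $W_v$.** By Theorem 1 and Markov's inequality, there is a sequence $\epsilon_C\to0$ such that all but an expected $o(C)$ classes satisfy $|\hat w_c-(W_v)_c|^2\le\epsilon_C^2\theta\Lambda$. Call these classes good.

Given the training set and its label $y$, a test input $x$ is Gaussian. Its covariance is at most $T$, whose entries are $O(1/\theta)$. Its mean has expected squared norm at most $\operatorname{tr}S$, which is $O(\Lambda/\theta)$ by Eq. 7. Cauchy–Schwarz and the Gaussian maximal inequality give
$$\mathbb E\max_{c\text{ good}}\big|(\hat w_c-(W_v)_c)\cdot x\big|=O(\epsilon_C\Lambda).$$

Now let $z$ be the standardised clean test input. The logits of $W_v$ are $\sum_jb_jg_{cj}z_j$. Since $b_j\le v_j$, we have $|b|^2=O(\Lambda)$ and $U\le|b|\sqrt{2\Lambda}=O(\Lambda)$. The true logit has mean $P$ and variance $O(\Lambda)$. The true class is good with probability tending to 1.

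Let $r^*$ attain $U$. Then $I(r^*)=\Lambda$, and the vector paired with $r^*$ is $\lambda b$ for some multiplier $\lambda>0$. Any pair satisfies $I\le|v|^2/2$, so $\lambda$ is bounded away from zero.

**Part (b).** Put $q(g)=\frac12\sum_jb_jr^*_j(g_j^2-1)$, which has variance $O(\Lambda)$. Exclude the classes that are not good or have $q(g_c)>\Lambda^{2/3}$. By Eq. 8,
$$\sum_jb_jg_{cj}z_j=U+\frac{\imath_{r^*}(g_c,z)-\Lambda}\lambda+q(g_c)+q(z).$$
Markov's inequality and a union bound give $\max_{c\ne y}\imath_{r^*}(g_c,z)\le\Lambda+\sqrt\Lambda$ with probability tending to 1. So, with probability tending to 1, every retained competitor has logit at most $U+o(\Lambda)$ and the true class wins.

**Part (a).** Take $r'=(1-\epsilon)r^*$, so that $I(r')\le(1-\epsilon)\Lambda$ by convexity. Define
$$k(g,z)=e^{\imath_{r'}}\,\mathbf 1\Big\{\imath_{r'}\le(1-\epsilon/2)\Lambda,\ \sum_jb_jg_jz_j\ge(1-\epsilon)U-\epsilon\Lambda\Big\}.$$
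Under $\mathbb Q_{r'}$ the indicator holds with probability tending to 1, by Eq. 9 and Chebyshev's inequality.

Define $\sigma$ and $Z_c$ as in Lemma 2, with the test law of each class in place of $\nu_c$. The same variance bounds give $\sigma\to1$ in probability and $\mathbb EZ_c^2\le2$. The expected contribution to $\sigma$ from classes that are not good is
$$\frac1C\sum_c\mathbb E\big[\mathbf 1\{c\text{ is not good}\}Z_c\big],$$
which tends to 0 by Cauchy–Schwarz. So, with probability tending to 1, some good class $c\ne y$ has $k(g_c,z)>0$. For small $\epsilon$, this class beats the true one. □

*Proof of Corollary 2.* Take $\zeta_0\le1$.

(1) As $u\to\infty$, each coordinate of the first block contributes $-\frac12\log(1-1/n)\ge1/(2n)$ to $J$. Since $K\ge6n\Lambda$, we get $\theta\le\theta_1(n)$ for a constant independent of $\zeta_0$ and $\tau$. Eq. 7 and $\tau\ge1$ give $\theta\ge\theta_0(n)>0$, and then Assumption 1(c). The other hypotheses of Theorem 4 are immediate.

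Taking $r'$ to be a small constant on the first block and zero on the second shows that $U\ge c_1(n)\Lambda$ for some $c_1(n)>0$. On the other hand, $L_j\le\theta\zeta_j$ gives $P\le\theta_1\zeta_0K$. For small $\zeta_0$, Theorem 4(a) applies.

(2) Least squares has $w_c\propto\hat T^{-1}\bar x_c$, where $\hat T$ is the empirical second-moment matrix. By independence across classes, $T^{-1/2}\hat TT^{-1/2}$ is within $O_P(K/\sqrt C)$ of the identity. So, after a common rescaling, the logits equal $\sum_jh_jg_{cj}z_j+o_P(1)$, uniformly in $c$.

The true logit is $K/2+o_P(K)$. Given $z$, the others are centred Gaussians of variance $\sum_jh_j^2z_j^2\le\frac54K+o_P(K)$. Their maximum is at most $\sqrt{5K\Lambda/2}+o_P(K)$. Since $K\ge12\Lambda$, this is at most $0.46K+o_P(K)$.

(3) For large $s$, $J\le I(h)=O(K/s^2)<\Lambda$, so $\theta=\tau$. The hypotheses of Theorem 4 hold as for the block tasks in Appendix A. From $\theta T_j(h_j-r_j)\le v_j\le h_j/(1-h_j^2)$, we get $r_j/h_j\to1$ as $s\to\infty$, uniformly in $\tau\ge1$. Hence $s^2L_j\to1$, and
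$$s^2P/K\to1,\qquad s^4|b|^2/K\to2+3/n\le7/2.$$
Since $U\le|b|\sqrt{2\Lambda}$ and $K\ge12\Lambda$, we have $\limsup_{s\to\infty}s^2U/K\le\sqrt{7/12}<1$, uniformly in $C$. Theorem 4(b) therefore applies for a large fixed $s$. □
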